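\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}[1]{\langle #1\rangle}

\begin{document}

\title{Uniform Esseen and Bahadur--Rao expansions\\ for sums of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain expansions for sums of independent random variables that hold with universal constants and need no lattice, non-lattice or smoothness assumption. Suppose that the summands are centred and bounded by $1$ in modulus, and that the sum has variance $\sigma^2\ge1$. Then, for a suitable bounded span $d$, Esseen's lattice expansion, averaged over the law of the sum modulo $d$, gives the distribution function with error $O(\sigma^{-3/2})$. With $r$ correction terms of one common period, the error is $O(\sigma^{-2+1/(r+1)})$. These orders are optimal for expansions of this form. We also find the optimal orders under a moment condition of order $p\ge\max\{4,2r\}$. As consequences, for bounded summands that need not be identically distributed, we identify the term of order $1/\sigma$ in Talagrand's missing factor and prove a non-asymptotic Bahadur--Rao theorem.
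\end{abstract}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent real random variables (r.v.s) with mean zero. Put $S_n=\xi_1+\dots+\xi_n$ and $\sigma^2=\E S_n^2>0$. Since the work of Cram\'er \cite{Cr38}, a central problem has been to find the factor that separates the tail of $S_n$ from its Chernoff bound
\[
\mathcal C_n(x)=\inf_{\lambda\ge0}\E e^{\lambda(S_n-x\sigma)}.
\]
Talagrand \cite{Ta95} bounded this factor from above, and Fan, Grama and Liu \cite{FGL} made the estimate two-sided (see also \cite{FGL15}). They showed that if $\xi_i\le B$ and $\E|\xi_i|^3\le B\,\E\xi_i^2$ for all $i$, then, for $0\le x\le 0.1\sigma/B$,
\begin{equation}\label{fgl}
\P(S_n>x\sigma)=\Big[\Theta(x)+O\Big(\frac B\sigma\Big)\Big]\,\mathcal C_n(x),\qquad \Theta(x)=\big(1-\Phi(x)\big)e^{x^2/2},
\end{equation}
with an absolute constant. Here and below $\Phi$ and $\varphi$ are the standard normal distribution function and density. Since $\Theta(x)$ is of order $1/(1+x)$, the remainder in (\ref{fgl}) is as large as the main term when $x\asymp\sigma/B$. Thus (\ref{fgl}) does not determine the factor in the large deviation range.

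For i.i.d.\ summands with a fixed law, the factor was found by Bahadur and Ranga Rao \cite{BR60}; see also Petrov \cite{Pe65}. Let $\lambda$ attain the infimum in $\mathcal C_n(x)$, and let $\overline\sigma^2$ be the variance of $S_n$ under the conjugate measure $d\P_\lambda=e^{\lambda S_n}d\P/\E e^{\lambda S_n}$. Under Cram\'er's moment condition, if $x\sigma/n$ is fixed in the admissible range, then
\begin{equation}\label{br}
\P(S_n>x\sigma)=\frac{A+o(1)}{\sqrt{2\pi}\,\lambda\overline\sigma}\,\mathcal C_n(x).
\end{equation}
For a non-lattice law, $A=1$. For a lattice law of maximal span $d$, $A=\lambda d\,e^{-\lambda V}/(1-e^{-\lambda d})$, where $V\in(0,d]$ is the distance from $x\sigma$ to the next point of the lattice carrying $S_n$. (The simplified version of (\ref{br}) stated in the introduction of \cite{FGL} has no oscillating factor. It does not follow from (\ref{fgl}), and it fails for Rademacher summands.) Behind (\ref{br}) lies the expansion of Esseen \cite{Es45}. Put
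\[
\Phi_3(t)=\Phi(t)+\frac{\E S_n^3}{6\sigma^3}(1-t^2)\varphi(t),\qquad \psi(y)=\frac12-y+\lfloor y\rfloor .
\]
If the common law has a third moment and is carried by $a+d\Z$ with $d$ maximal, then
\begin{equation}\label{es}
\P(S_n\le t\sigma)=\Phi_3(t)+\frac d\sigma\,\varphi(t)\,\psi\Big(\frac{t\sigma-na}{d}\Big)+o(n^{-1/2}).
\end{equation}
For a non-lattice law the term with $\psi$ is absent.

Unlike (\ref{fgl}), the expansions (\ref{br}) and (\ref{es}) are not uniform. A small perturbation of a lattice law can be non-lattice and yet keep its oscillations for an arbitrarily long time. When the summands have different laws, many lattices can compete on different scales.

The purpose of this paper is to give versions of (\ref{br}) and (\ref{es}) that are as uniform as (\ref{fgl}). The main point is that a single span is always enough. In its simplest case, Theorem \ref{th1} states that if $|\xi_i|\le1$ for all $i$ and $\sigma\ge1$, then there is a $d\in(0,C]$ such that, for all $t$,
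\begin{equation}\label{new1}
\P(S_n\le t\sigma)=\Phi_3(t)+\frac d\sigma\,\varphi(t)\,\E\,\psi\Big(\frac{t\sigma-S_n}{d}\Big)+O(\sigma^{-3/2}),
\end{equation}
with absolute constants. By Theorem \ref{th2}, the exponent $3/2$ cannot be improved, even if the averaged sawtooth is replaced by an arbitrary function of bounded period. Further terms with a common period bring the exponent arbitrarily close to $2$. For large deviations, Theorem \ref{th3} shows that if $|\xi_i|\le1$, $\lambda>0$ and $\overline\sigma\ge2$, then
\begin{equation}\label{new2}
\P(S_n>x\sigma)=\frac{\mathcal C_n(x)}{\sqrt{2\pi}\,\lambda\overline\sigma}\left[\frac{\lambda d}{1-e^{-\lambda d}}\,\E_\lambda e^{-\lambda V}+O\Big(\frac1{\lambda^2\overline\sigma^2}+\frac{\lambda}{\overline\sigma^{2/3}}\Big)\right].
\end{equation}
Here $d$ is a span given by Theorem \ref{th1} under $\P_\lambda$, and $V\in(0,d]$ is the residue of $S_n-x\sigma$ modulo $d$. For $\lambda\asymp1$ and $\overline\sigma\asymp\sqrt n$ the relative error is $O(n^{-1/3})$, whatever the arithmetic of the laws.

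Several earlier results are close to ours. Chistyakov \cite{Ch01} obtained an expansion for non-identically distributed summands with three moments. From it he derived the asymptotically best Berry--Esseen constant, with a remainder of order $L_3^{40/39}|\log L_3|^{7/6}$ in the Lyapunov fraction $L_3$. His moment assumption is weaker than ours. Dolgopyat \cite{Do16} and Dolgopyat and Sarig \cite{DS23} proved local limit theorems for inhomogeneous sequences, and \cite{DS23} also treats large deviations. In their reducible case the limit is a lattice counting measure convolved with a probability law. This is the qualitative ancestor of the averaged sawtooth in (\ref{new1}). Dolgopyat and Hafouta \cite{DH22} obtained expansions of all orders, with trigonometric terms, for uniformly bounded integer-valued summands. There the possible resonances form a finite set known in advance. Decrouez and Hall \cite{DH13} studied sums of finitely many lattice sample means, and He and Cheng \cite{HC26} analysed i.i.d.\ laws close to a two-point law. Chaganty and Sethuraman \cite{CS93} extended (\ref{br}) to general sequences under lattice or decay conditions on the characteristic function. To our knowledge, neither a uniform expansion with a single span nor its optimal remainder was known for general real summands.

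Our proof studies the level sets of the characteristic function, following Hal\'asz \cite{Ha77}. We show that all its significant peaks lie near one arithmetic progression. This is a rank-one instance of the inverse principle for concentration functions of Arak (see \cite{AZ88}), Tao and Vu \cite{TV09}, and Nguyen and Vu \cite{NV11}. The form that we need is proved directly. We then tune the step of the progression by least squares, so that $S_n$ and $S_n$ modulo $d$ become nearly independent.

The main results are stated in Section \ref{s2}. Section \ref{s3} contains the auxiliary results, including the structure theorem. Sections \ref{s4}--\ref{s6} contain the proofs of the three main theorems.

We write $\ee(y)=e^{2\pi\ii y}$. The distance from $y$ to $\Z$ is $\di y$, and $\|\cdot\|_s$ is the $L^s$ norm. The Hermite polynomials are defined by $e^{zt-z^2/2}=\sum_jH_j(t)z^j/j!$. The positive constants $c$, $C$, and those implied by $O$ and $\asymp$, depend only on the parameters $p$ and $r$ below.

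\section{Main Results}\label{s2}

We use the following condition, in which $4\le p\le\infty$ and $0<B\le\sigma$.
\begin{description}
\item[(A)] If $p<\infty$, then $\sum_{i=1}^n\E|\xi_i|^p\le B^{p-2}\sigma^2$. If $p=\infty$, then $|\xi_i|\le B$ for all $i$.
\end{description}
For an integer $r\ge1$, put
\[
\eps=\frac B\sigma,\qquad \beta=1-\frac2p,\qquad \gamma_r=2-\frac1{1+r\beta}.
\]
Thus $\gamma_1=3/2$ and $\gamma_2=5/3$ for $p=\infty$, while $\gamma_1=4/3$ and $\gamma_2=3/2$ for $p=4$. For a fixed i.i.d.\ sequence, $\eps$ is of order $n^{-1/2}$.

\begin{theorem}\label{th1}
Assume condition (A), and let $1\le r\le p/2$ be an integer. Then there is a number $d\in(0,CB]$ such that, for all real $t$,
\begin{equation}\label{main}
\P(S_n\le t\sigma)=\Phi_3(t)+\frac d\sigma\,\varphi(t)\sum_{j=0}^{r-1}\frac{H_j(t)}{j!}\,\E\left[H_j\Big(\frac{S_n}\sigma\Big)\psi\Big(\frac{t\sigma-S_n}d\Big)\right]+O(\eps^{\gamma_r}).
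\end{equation}
\end{theorem}

We call such a $d$ an \emph{effective span} of order $r$. It depends on the laws of the summands but not on $t$. It is constructed in the proof and need not be unique. The expectations in (\ref{main}) are $d$-periodic functions of $t\sigma$. For $j=0$, their Fourier coefficients involve only the products $\prod_i\E\,\ee(k\xi_i/d)$, $k\in\Z$. For $j\ge1$ they involve derivatives of the characteristic function at the same points. If $S_n$ is carried by a coset of $d\Z$, the term $j=0$ is Esseen's term in (\ref{es}). If $S_n$ is uniform modulo $d$, this term vanishes.

The case $r=1$ gives a local limit theorem with a uniform rate, valid for arbitrarily short intervals.

\begin{corollary}\label{co1}
Assume condition (A), and let $d$ be an effective span of order $1$. Then, for every interval $I=(y,y+l]$,
\[
\P(S_n\in I)=\frac d\sigma\,\varphi\Big(\frac y\sigma\Big)\,\E\,\#\big((S_n+d\Z)\cap I\big)+O\Big(\eps^{\gamma_1}+\frac{l^2}{\sigma^2}\Big).
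\]
\end{corollary}

The remainder in Theorem \ref{th1} has the right order. It cannot be improved by other periodic coefficients, even with much longer periods.

\begin{theorem}\label{th2}
Let $4\le p\le\infty$ and $r\ge1$. For arbitrarily small $\eps$ there is a weighted Rademacher sum satisfying (A) with $B/\sigma=\eps$ and having the following property. For every $0<h\le\eps^{\gamma_r-1}$ and all $h$-periodic functions $P_0,\dots,P_{r-1}$,
\[
\sup_t\Big|\P(S_n\le t\sigma)-\Phi_3(t)-\varphi(t)\sum_{j=0}^{r-1}H_j(t)P_j(t)\Big|\ge c\,\eps^{\gamma_r}.
\]
\end{theorem}

We turn to large deviations. Note that $\Theta(z)=\int_0^\infty e^{-zs}\varphi(s)\,ds$, and put
\[
\Theta_3(z)=\int_0^\infty e^{-zs}H_3(s)\varphi(s)\,ds,\qquad K_r(w)=\sum_{j=0}^{r-1}\frac{H_j(0)H_j(w)}{j!}.
\]
In particular $K_1=K_2=1$.

\begin{theorem}\label{th3}
Let $\lambda>0$ satisfy $\E e^{\lambda S_n}<\infty$ and $\E_\lambda S_n=x\sigma$. Assume that under $\P_\lambda$ the r.v.s $\xi_i-\E_\lambda\xi_i$ satisfy (A) with a constant $\overline B\le\overline\sigma$. Let $d$ be an effective span of order $r\le p/2$ for them, and let $V\in(0,d]$ be the residue of $S_n-x\sigma$ modulo $d$. Put
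\[
\overline\eps=\frac{\overline B}{\overline\sigma},\quad z=\lambda\overline\sigma,\quad \overline W=\frac{S_n-x\sigma}{\overline\sigma},\quad
A_r=1+\E_\lambda\left[K_r(\overline W)\Big(\frac{\lambda d\,e^{-\lambda V}}{1-e^{-\lambda d}}-1\Big)\right].
\]
Then
\begin{align}
\P(S_n>x\sigma)&=\left[\Theta(z)+\frac{\E_\lambda\overline W^3}6\,\Theta_3(z)+\frac{A_r-1}{\sqrt{2\pi}\,z}+O(\overline\eps^{\,\gamma_r})\right]\mathcal C_n(x)\label{ld1}\\
&=\frac{A_r+O(z^{-2}+z\,\overline\eps^{\,\gamma_r})}{\sqrt{2\pi}\,z}\ \mathcal C_n(x).\label{ld2}
\end{align}
\end{theorem}

The hypothesis on the conjugate laws is automatic in the following two cases.

\begin{corollary}\label{co2}
(i) Assume (A), $\sigma\ge15B$, and $\xi_i\le B$ for all $i$. Then, for all $0<x\le0.01\sigma/B$, Theorem \ref{th3} applies with $\overline\eps\le15B/\sigma$ and $z\asymp x$.

(ii) Assume $|\xi_i|\le B$ for all $i$. For every $x>0$ with $\P(S_n>x\sigma)>0$ there is a $\lambda>0$ with $\E_\lambda S_n=x\sigma$. If $\overline\sigma\ge2B$, then Theorem \ref{th3} applies with $p=\infty$ and $\overline B=2B$.
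\end{corollary}

Part (i) with $p=4$ and $r=2$ uses one more moment than (\ref{fgl}), and determines its remainder $O(B/\sigma)$ up to $O((B/\sigma)^{3/2})$. Part (ii) with $r=2$ is (\ref{new2}). If $B=1$, $\lambda\asymp1$ and $\overline\sigma\asymp\sqrt n$, the error in the numerator of (\ref{ld2}) is $O(n^{-r/(2r+2)})$ for every $r$. We do not claim that the remainders in Theorem \ref{th3} are optimal.

\section{Auxiliary Results}\label{s3}

In this section and the next we assume (A), $r\le p/2$, and that $\eps$ is small enough in terms of $p$ and $r$. Put $X_i=\xi_i/\sigma$, $W=\sum X_i$, $F(t)=\P(W\le t)$ and $f(u)=\E\,\ee(uW)$. H\"older's inequality gives $\sum\E|X_i|^s\le\eps^{s-2}$ for finite $s\in[2,p]$. By Rosenthal's inequality \cite{Pe95}, $\|W\|_{2r}\le C$. Set
\[
M=\eps^{1-\gamma_r},\quad \tau=\frac\eps M=\eps^{\gamma_r},\quad \delta=(\eps M)^\beta=M^{-1/r},\quad b=\frac{2\delta}M,\quad R=\frac1{8\eps},\quad L=\lfloor\log_2M\rfloor .
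\]
Each of $1/M$, $\eps M$ and $\delta$ is a positive power of $\eps$, and so absorbs any power of $L$. The number $e^{-L^2}$ is smaller than any fixed power of $\eps$. Also $b\ge2\eps$ and $\eps^2\le\tau$.

Every centred law is a mixture of centred laws with at most two atoms \cite[Chapter 14]{Ka02}. We may therefore write
\[
X_i=a_i(\zeta_i-q_i),\qquad w_i=q_i(1-q_i),
\]
where $a_i>0$ and the triples $(a_i,q_i,\zeta_i)$ are independent. Given the $\sigma$-field $\F$ generated by all the pairs $(a_i,q_i)$, the $\zeta_i$ are independent Bernoulli r.v.s with means $q_i$. For Borel sets $G\subset(0,\infty)$ define
\[
\nu(G)=\sum_i\E\big[w_i\mathbf 1_{\{a_i\in G\}}\big],\qquad N_G(u)=\Big(\int_G\di{ux}^2\,\nu(dx)\Big)^{1/2},\qquad N=N_{(0,\infty)}.
\]
Since $2^{2-s}w_ia_i^s\le\E(|X_i|^s\mid\F)\le w_ia_i^s$ for $s\ge2$, we have
\begin{equation}\label{mom}
\int x^2\,d\nu=1,\qquad \int x^s\,d\nu\le(2\eps)^{s-2}\quad\text{for finite }s\in[2,p].
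\end{equation}
If $p=\infty$, then $\nu$ is carried by $(0,2\eps]$. Each $N_G$ is even and subadditive, and $N_G(u)\le N(u)\le|u|$. We call $G$ \emph{large} if $\nu(G^c)\le L^4M^2$.

\begin{lemma}\label{l1}
(i) We have $\nu((b,\infty))\le M^2$. If $\nu(G^c)\le(yM)^2$ with $y\ge1$, then $\int_{G^c}x^s\,d\nu\le(2y\delta)^s$ for finite $s\in[2,p]$.

(ii) If $G$ is large and $|u|\le R$, then $|u|\le2N_G(u)$.

(iii) We have $|\E(\ee(uX_i)\mid\F)|\le1-8w_i\di{ua_i}^2$. In particular $|f(u)|\le e^{-8N(u)^2}$.
\end{lemma}

\begin{proof}
For $p=\infty$, part (i) follows from the bound on the support of $\nu$. For $p<\infty$, its first claim is Markov's inequality, because $\delta^p=(\eps M)^{p-2}$. For its second claim, H\"older's inequality gives
\[
\int_{G^c}x^s\,d\nu\le(2\eps)^{\beta s}(yM)^{2-2s/p}\le(2\eps yM)^{\beta s}\le(2y\delta)^s .
\]
If $G$ is large, then $\int_{G^c}x^2d\nu\le1/2$ by (i). If $|u|\le R$, then $\int_{|ux|>1/2}x^2d\nu\le16u^2\eps^2\le1/4$ by (\ref{mom}). Hence $N_G(u)^2\ge u^2/4$, which is (ii). The modulus in (iii) equals $(1-4w_i\sin^2\pi ua_i)^{1/2}$, and $|\sin\pi y|\ge2\di y$.
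\end{proof}

We use the smoothing inequalities of Prawitz \cite{Pr72} and Vaaler \cite[Theorem 18]{Va85}. Let $\chi(u)=\pi u(1-|u|)\cot\pi u+|u|$ for $|u|<1$, and $\chi(u)=0$ otherwise. This function is even and Lipschitz, with $0\le\chi\le\chi(0)=1$. Integrals through $u=0$ are principal values.

\begin{lemma}[Prawitz, Vaaler]\label{l2}
For all $T>0$ and all real $t$,
\begin{equation}\label{praw}
\Big|F(t)-\frac12+\int_{-T}^T\chi\Big(\frac uT\Big)\frac{f(u)\ee(-ut)}{2\pi\ii u}\,du\Big|\le\frac1{2T}\int_{-T}^T|f(u)|\,du .
\end{equation}
For an integer $J\ge1$, the polynomial $\psi_J(y)=\sum_{0<|k|<J}\chi(k/J)\,\ee(ky)/(2\pi\ii k)$ satisfies
\begin{equation}\label{vaal}
|\psi(y)-\psi_J(y)|\le\frac1{2J}\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)\ee(ky)\quad\text{for all }y.
\end{equation}
In particular $|\psi_J|\le1$.
\end{lemma}

The frequencies near the origin produce the usual Edgeworth term.

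\begin{lemma}\label{l3}
Let $R/6\le T_0\le\eps^{-2}$ and $T\ge T_0$. Assume that $N(u)>L$ whenever $R\le u\le T_0$. Then
\[
\frac12-\int_{-T_0}^{T_0}\chi\Big(\frac uT\Big)\frac{f(u)\ee(-ut)}{2\pi\ii u}\,du=\Phi_3(t)+O(\eps^2+1/T).
\]
\end{lemma}

\begin{proof}
The Fourier--Stieltjes transform of $\Phi_3$ is $f_3(u)=e^{-2\pi^2u^2}(1+(2\pi\ii u)^3\E W^3/6)$. We have $\sum(\E X_i^2)^2\le\sum\E X_i^4\le\eps^2$ and $|\E W^3|\le\eps$. For $|u|\le\eps^{-1/4}$, Taylor's formula for the logarithm of each factor of $f$ therefore gives
\[
|f(u)-f_3(u)|\le C\eps^2(u^4+u^6)e^{-2\pi^2u^2}.
\]
For $\eps^{-1/4}\le|u|\le T_0$, Lemma \ref{l1} gives $|f(u)|\le e^{-2u^2}+e^{-8L^2}$. Hence we may replace $f$ by $f_3$, and then $T_0$ by $\infty$, at a cost $O(\eps^2)$. Replacing $\chi(u/T)$ by $1$ then costs $O(1/T)$, and the inversion formula gives the claim.
\end{proof}

The next lemma handles polynomial weights. It uses the noise operator on a product space; see \cite[Chapter 8]{OD14}.

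\begin{lemma}\label{l4}
Let $Q$ be a polynomial of degree at most $r$ in $\sum_iX_i\mathbf 1_{\{a_i\in G\}}$, where $G$ is any Borel set. Then, for all $\omega>0$, $J\ge1$ and $t$,
\begin{align}
\big|\E\big[Q\,(\psi-\psi_J)(\omega(t-W))\big]\big|&\le 2^r\|Q\|_2\,\frac1J\sum_{|k|<J}e^{-4N(k\omega)^2},\label{n1}\\
\big|\E\big[Q\,\psi_J(\omega(t-W))\big]\big|&\le2^r\|Q\|_2\sum_{0<k<J}\frac1k\,e^{-4N(k\omega)^2}.\label{n2}
\end{align}
\end{lemma}

\begin{proof}
Let $\E_i$ denote integration over the $i$th triple, and put $\mathcal T=\prod_i\frac12(\mathrm{Id}+\E_i)$. This operator is self-adjoint and preserves positivity. It multiplies the component of order $l$ in the Hoeffding decomposition by $2^{-l}$. Since $Q$ has no components of order above $r$, we can write $Q=\mathcal TQ'$ with $\|Q'\|_2\le2^r\|Q\|_2$. Thus $|\E[QZ]|\le2^r\|Q\|_2\|\mathcal TZ\|_\infty$ for every bounded function $Z$ of the triples. By Lemma \ref{l1}(iii),
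\[
|\mathcal T\ee(uW)|\le\prod_i\frac{1+|\E\,\ee(uX_i)|}2\le e^{-4N(u)^2}.
\]
This gives (\ref{n2}). Together with (\ref{vaal}) and the positivity of $\mathcal T$, it also gives (\ref{n1}).
\end{proof}

In the rest of this section we make two further assumptions, which will be removed in Section \ref{s4}.
\begin{description}
\item[(R1)] $N(u)\le L$ for some $u\in[R,2^LR]$.
\item[(R2)] There is a $T\ge MR$ with $\int_0^Te^{-N(u)^2}du=\tau T$.
\end{description}
Fix such a $T$. We have no upper bound on it. Let $\kappa$ be the least positive integer such that
\begin{equation}\label{kap}
N(u_*)\le\kappa\quad\text{for some }u_*\in[R,2^\kappa R].
\end{equation}
Then $\kappa\le L$ and $u_*\le T$. Keeping track of $\kappa$, rather than bounding it by $L$, is what avoids a logarithmic factor in Theorem \ref{th1}.

\begin{lemma}\label{l5}
There are integers $1\le K\le L$ and $m_0\le CM/K$ with the following property. In any list of $m_0$ points of $[-3T,3T]$, two entries differ by a number of the form $\alpha-\alpha'+s$, where
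\[
\alpha,\alpha'\in\Omega_K:=\{u\in[0,T]:N(u)\le K\},\qquad |s|\le R/4 .
\]
\end{lemma}

\begin{proof}
By (R2), $\tau T\le\sum_{K=1}^Le^{-(K-1)^2}|\Omega_K|+Te^{-L^2}$. Hence $|\Omega_K|\ge cK^2\tau T$ for some $K\le L$. For a point $y$ of the list, consider the sets $y+5Kj+\Omega_K$ with integers $0\le j\le R/(20K)$. They are disjoint, because $N\le2K$ on $\Omega_K-\Omega_K$, whereas $N(5Kj)\ge5K/2$ for $1\le j\le R/(20K)$ by Lemma \ref{l1}(ii). Their union lies in $[-3T,5T]$ and has measure at least $cKT/M$. If the list has $\lceil CM/K\rceil$ entries, two of these unions meet.
\end{proof}

Put $m=3m_0$ and $D=8mL$, so that $D\le CLM\le R/100$. For a large set $G$, let $\RR_l(G)$ be the set of sums of $l$ elements of
\[
\RR_1(G)=\{u\in[-T,T]:N_G(u)\le L\}.
\]
The set $\RR_1(G)$ is symmetric and contains $0$, $u_*$ and $\Omega_K$.

\begin{lemma}\label{l6}
Let $G$ be large. Then there are $\omega\in[R/2,2^{\kappa+1}R]$ and an integer $J\ge1$, with $T/3\le J\omega\le T+D$, such that
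\begin{itemize}
\item[(i)] each of the sets $\RR_m(G)\cap[0,T]$ and $\{0,\omega,\dots,J\omega\}$ lies in the $4D$-neighbourhood of the other;
\item[(ii)] $N_G(k\omega)\le C\kappa M$ for $0\le k\le J$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\RR_l=\RR_l(G)$. Differences of points of $\RR_{2m}$ have $N_G\le4mL$. By Lemma \ref{l1}(ii), two such points are either within $D$ of each other or more than $R$ apart. So $\RR_{2m}$ splits into \emph{clusters} of diameter at most $D$, at mutual distances at least $R$.

Numbers in $[-T,T]$ with sum $u$ can be ordered so that all partial sums have modulus at most $\max\{T,|u|\}$. Indeed, at each step take, if possible, a term whose sign is opposite to that of the current sum. We always use such an ordering.

\emph{Step 1. Every $u\in\RR_{2m}$ with $|u|\le2T$ is within $D$ of a point of $\RR_m$.} Suppose that $u'\in\RR_l$, $m<l\le2m$ and $|u-u'|\le D$. Apply Lemma \ref{l5} to the partial sums of $u'$ whose index is divisible by $3$. We find a block of at least three terms with sum $\alpha-\alpha'+s$. Replace the block by the two terms $\alpha$ and $-\alpha'$. This gives $u'-s\in\RR_{l-1}$. Its distance from $u$ is less than $R$, and hence at most $D$. Starting from $u'=u$ and repeating, we reach $\RR_m$.

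\emph{Step 2. The clusters are approximately additive.} Number the clusters that meet $\RR_m\cap[0,T]$ from left to right by $0,\dots,J$. Choose a point $y_k\in\RR_m\cap[0,T]$ in the $k$th cluster, with $y_0=0$. The point $u_*$ lies in a cluster with number $1\le k_*\le2^\kappa$. In particular $R<y_1\le u_*+D$. Also $2y_J>T-D$, since otherwise Step 1 applied to $2y_J$ would give a further cluster.

For $0<i<j\le J$, the point $y_j-y_i$ belongs to $\RR_{2m}\cap[R,T-R]$. By Step 1 it lies in a numbered cluster. As $i$ runs from $0$ to $j$, the number of this cluster decreases strictly from $j$ to $0$. So the number is $j-i$, and $|y_j-y_i-y_{j-i}|\le D$.

Let $u_k$ minimize $N_G$ on $[y_k-R/2,y_k+R/2]$, and put $\ell_k=N_G(u_k)\le mL$. By Lemma \ref{l1}(ii), $u_0=0$ and $|u_k-y_k|\le D/2$. Consequently
\begin{equation}\label{min}
|u_j-u_i-u_{j-i}|\le3D,\qquad\text{and}\qquad \ell_k\le N_G(u)\ \text{ whenever }|u-u_k|\le R/3 .
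\end{equation}

\emph{Step 3. We have $\ell:=\max_k\ell_k\le C\kappa M$.} If $\kappa>L/2$, this follows from $\ell\le mL$. Let $\kappa\le L/2$, and put $\mathcal V=\bigcup_k[\ell_k-\kappa,\ell_k+\kappa]$. We bound the length of $\mathcal V$, the number of its components, and the gaps between them.

If $u_i-u_j=\alpha-\alpha'+s$ as in Lemma \ref{l5}, then (\ref{min}) gives $\ell_i\le N_G(u_i-s)\le\ell_j+2K$, and likewise $\ell_j\le\ell_i+2K$. So a family of values $\ell_k$ at mutual distances greater than $2K$ has fewer than $m_0$ members. Taking a maximal such family, we get $|\mathcal V|\le m_0(4K+2\kappa)\le C\kappa M$.

By (\ref{min}), $|\ell_{k+k_*}-\ell_k|\le\ell_{k_*}\le N_G(u_*)\le\kappa$. Thus the values $\ell_k$ with $k$ in one residue class modulo $k_*$ lie in one component of $\mathcal V$. There are therefore at most $2^\kappa\le\sqrt M$ components.

Finally, write $y_k$ as a sum of $m$ elements of $\RR_1$. The moduli of its partial sums lie in $\RR_m\cap[0,T]$. If two consecutive ones lie in clusters $i$ and $j$, then (\ref{min}) gives $|\ell_i-\ell_j|\le L$. So each $\ell_k$ is reached from $\ell_0=0$ by steps of size at most $L$ through the values $\ell_i$, and the gaps of $\mathcal V$ have length at most $L$. Altogether $\ell\le C\kappa M+L\sqrt M\le C\kappa M$.

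\emph{Step 4. Linearization.} This is a finite version of Hyers' doubling argument \cite{Hy41}. By (\ref{min}) and Lemma \ref{l1}(ii), $|u_j-u_i-u_{j-i}|\le6\ell$. Put $\omega=u_J/J$ and $e_k=u_k-k\omega$, so that $e_J=0$. Choose $k$ with $|e_k|$ maximal. If $2k\le J$, then $|e_{2k}-2e_k|\le6\ell$. Otherwise $|e_{J-k}+e_k|\le6\ell$, and so $|e_{2(J-k)}+2e_k|\le18\ell$. In both cases maximality gives $|e_k|\le18\ell$. Hence, for all $k\le J$, we have $N_G(k\omega)\le19\ell$ and $|k\omega-y_k|\le3D$. All the claims follow.
\end{proof}

We can now prove the structure theorem. It places almost all of the measure $\nu$ very close to one lattice, and shows that this part of $\nu$ has no other resonances.

\begin{theorem}\label{th4}
Assume (R1) and (R2). Then there are $\omega>0$, an integer $J\ge1$, a Borel set $G\subset(0,b]$ and a Borel function $\rho$ on $G$ with $\omega x-\rho(x)\in\Z$, such that
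\begin{itemize}
\item[(a)] $R/3\le\omega\le4MR$ and $T/4\le J\omega\le T+R/4$;
\item[(b)] $\nu(G^c)\le C\kappa^3M^2$;
\item[(c)] $J|\rho|\le1/50$, $\ \int_Gx\rho(x)\,d\nu=0$ and $J^2\int_G\rho^2\,d\nu\le C\kappa^2M^2$;
\item[(d)] if $|u|\le J\omega$ and $N_G(u)\le L$, then $u$ is within $CLM$ of $\omega\Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Start with $G_0=(0,b]$. Given a large set $G_l$, take $\omega_l$ and $J_l$ from Lemma \ref{l6}, and put
\[
G_{l+1}=\{x\in G_l:J_l\di{\omega_lx}\le1/100\}.
\]
We use the elementary bound $J^{-1}\sum_{k=1}^J\di{ky}^2\ge c\min\{1,J^2\di y^2\}$. (If $J\di y\le1/2$, then $\di{ky}=k\di y$. Otherwise a fixed proportion of the $\di{ky}$ are at least $1/8$.) Together with Lemma \ref{l6}(ii), it gives
\begin{equation}\label{rem}
\nu(G_l\setminus G_{l+1})+J_l^2\int_{G_{l+1}}\di{\omega_lx}^2\,d\nu\le C\kappa^2M^2 .
\end{equation}
During $O(\kappa)$ steps the sets therefore satisfy (b) and remain large. Since $R/2\le\omega_l\le2^{\kappa+1}R$, there is an $l\le C\kappa$ with $\omega_{l+1}>\frac23\omega_l$. Fix it, and put $G=G_{l+1}$ and $J=J_l$.

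We have $\RR_m(G_l)\subset\RR_m(G)$. By Lemma \ref{l6}(i), each $k\omega_l$ with $0\le k\le J$ is within $8D$ of a multiple of $\omega_{l+1}$. For $k=1$ this multiple must be $\omega_{l+1}$ itself, because $\omega_{l+1}>\frac23\omega_l$ and $D\le R/100$. Induction on $k$ gives $|k\omega_l-k\omega_{l+1}|\le8D$ for all $k\le J$. Now apply Lemma \ref{l6}(i) to $G$, and recall that $J\omega_l\le T+D$. We find that every $u\in[0,J\omega_l]$ with $N_G(u)\le L$ is within $12D$ of $\{0,\omega_l,\dots,J\omega_l\}$.

It remains to tune the step. For $x\in G$, let $\rho_0(x)$ be $\omega_lx$ minus the nearest integer. Put
\[
\vartheta=\frac{\int_Gx\rho_0(x)\,d\nu}{\int_Gx^2\,d\nu},\qquad \omega=\omega_l-\vartheta,\qquad \rho(x)=\rho_0(x)-\vartheta x .
\]
The denominator is at least $1/2$. By (\ref{rem}) and the Cauchy--Schwarz inequality, $J|\vartheta|\le C\kappa M$. This gives (a) and (d). Moreover $J|\rho|\le1/100+C\kappa Mb\le1/50$, because $Mb=2\delta$. The other claims in (c) hold because $\rho$ is the component of $\rho_0$ orthogonal to $x$ in $L^2(G,\nu)$.
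\end{proof}

\section{Proof of Theorem \ref{th1}}\label{s4}

Assume for the moment (R1) and (R2), and take $\omega$, $J$, $G$ and $\rho$ from Theorem \ref{th4}. Split
\[
W=U+Y,\qquad U=\sum_iX_i\mathbf 1_{\{a_i\in G\}},\qquad v=\E Y^2=\int_{G^c}x^2\,d\nu .
\]
Given $\F$, the r.v.s $U$ and $Y$ are independent. By Theorem \ref{th4}(b), Lemma \ref{l1}(i) and Rosenthal's inequality,
\begin{equation}\label{Y}
\sqrt v\le\|Y\|_{2r}\le C\kappa^2\delta\le1/2 .
\end{equation}
For complex $u$, put $g(u)=\E(\ee(uU)\mid\F)$ and $g_0(u)=e^{-2\pi^2(1-v)u^2}$. Define
\[
\Gamma_0(s)=g(s)-g_0(s),\qquad \Gamma_k(s)=g(k\omega+s)-g(k\omega)g(s)\quad(0<|k|\le J),
\]
and $I_k=\{s\in[-\omega/2,\omega/2]:|k\omega+s|\le J\omega\}$. The next lemma says that, given $\F$, the r.v.\ $U$ is nearly normal and nearly independent of $\omega U$ modulo $1$. Its bounds do not depend on $J$.

\begin{lemma}\label{l7}
We have $\int_{I_0}|s|\,\E|g(s)|\,ds\le C$, and
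\[
\sum_{|k|\le J}\frac1{1+|k|}\left(\int_{I_k}\E|\Gamma_k(s)|\,ds+\max_{0\le j\le r}\big\|\Gamma_k^{(j)}(0)\big\|_{2r/(r+1)}\right)\le Cb .
\]
\end{lemma}

\begin{proof}
For real $u$, we have $|g(u)|\le1$, and $\E|g(u)|\le e^{-8N_G(u)^2}$ by Lemma \ref{l1}(iii). Hence
\begin{equation}\label{g4}
\|g(u)\|_4\le e^{-2N_G(u)^2}.
\end{equation}
Fix $0<|k|\le J$. Put $\varrho^2=\int_G\rho^2d\nu$, $\eta=|k|\varrho$, $\rho_i=\rho(a_i)$ and $s_0=1/(50b)$. With sums over those $i$ for which $a_i\in G$, define
\[
\Sigma_1=\sum w_ia_i^2,\qquad \Sigma_2=k\sum w_ia_i\rho_i,\qquad \Sigma_3=k^2\sum w_i\rho_i^2,\qquad U'=\sum\rho_i(\zeta_i-q_i).
\]
The first three are sums of independent terms, with means $1-v$, $0$ and $\eta^2$. Since $a_i\le b$ and $|k\rho_i|\le1/50$,
\begin{equation}\label{sig}
\mathrm{Var}\,\Sigma_1\le b^2,\qquad \E\Sigma_2^2\le b^2\eta^2,\qquad \E\Sigma_3^2\le\eta^2+\eta^4,\qquad \E\Sigma_1\Sigma_3\le2\eta^2 .
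\end{equation}
Also, $\ee(k\omega U)$ equals $\ee(kU')$ times an $\F$-measurable number of modulus $1$, because $\omega a_i-\rho_i\in\Z$.

Let $\Lambda_i(z)=\log\E(\ee(z(\zeta_i-q_i))\mid\F)$. All central moments of $\zeta_i$ of order at least $2$ are bounded by $w_i$. So, for complex $|z|\le1/20$, the function $\Lambda_i$ is analytic, with $\Lambda_i(0)=\Lambda_i'(0)=0$ and $\Lambda_i''(z)=-4\pi^2w_i+O(w_i|z|)$. Therefore, for $|y|,|z|\le1/50$,
\begin{equation}\label{lam}
\Lambda_i(y+z)-\Lambda_i(y)-\Lambda_i(z)=-4\pi^2w_iyz+O\big(w_i|yz|(|y|+|z|)\big).
\end{equation}
Take $y=k\rho_i$ and $z=sa_i$, with complex $|s|\le s_0$. We obtain $g(k\omega+s)=g(k\omega)g(s)e^\Delta$, where
\[
|\Delta|\le C\big(|s\Sigma_2|+b|s|\Sigma_3+b|s|^2\sqrt{\Sigma_1\Sigma_3}\,\big).
\]
By (\ref{sig}) and the inequality $|e^\Delta-1|\le|\Delta|(|e^\Delta|+1)$,
\begin{equation}\label{del}
|\Gamma_k(s)|\le|\Delta|\big(|g(k\omega+s)|+|g(k\omega)g(s)|\big),\qquad \|\Delta\|_2\le Cb\,\eta(1+\eta)(1+|s|)^2 .
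\end{equation}
We consider three ranges of $s$.

First let $s$ be real and $|s|\le s_0$. Then $|k\rho(x)+sx|\le1/25$ on $G$, so Theorem \ref{th4}(c) gives $N_G(k\omega+s)^2=\eta^2+(1-v)s^2$. This identity also holds for $k=0$. By (\ref{g4}) and (\ref{del}),
\[
\int_{-s_0}^{s_0}\E|\Gamma_k(s)|\,ds\le Cb\,\eta e^{-c\eta^2}.
\]

Next let $s$ be complex and $|s|=1$. For real $|y|\le1/50$ we have $\mathrm{Re}\,\Lambda_i(y)\le-8w_iy^2$. By (\ref{lam}), both $|g(k\omega+s)|$ and $|g(k\omega)g(s)|$ are then at most $\exp(C\Sigma_1-4\Sigma_3)$. The terms of $\Sigma_1$ and $\Sigma_3$ lie in $[0,1]$, so this r.v.\ has $L^{2r}$ norm at most $Ce^{-c\eta^2}$. By (\ref{del}), H\"older's inequality and Cauchy's formula,
\[
\|\Gamma_k^{(j)}(0)\|_{2r/(r+1)}\le Cb\,\eta e^{-c\eta^2}\qquad(j\le r).
\]
These two ranges contribute $O(b)$ in total, because $\sum_{k\ge1}\varrho\,e^{-ck^2\varrho^2}\le C$.

Finally let $s\in I_k$ and $|s|>s_0$. Since $s_0=M/(100\delta)>CLM$, Theorem \ref{th4}(d) gives $N_G(k\omega+s)>L$ and $N_G(s)>L$. Hence $\E|\Gamma_k(s)|\le2e^{-8L^2}$. On the other hand, $\E|\Gamma_k(s)|\le2\E|\ee(kU')-1|\le4\pi\eta$. Taking the geometric mean of these bounds, we see that this range contributes at most
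\[
C\omega e^{-4L^2}\sum_{k=1}^J\frac{\sqrt{k\varrho}}k\le C\omega\sqrt{J\varrho}\,e^{-4L^2}\le b,
\]
by Theorem \ref{th4}(a) and (c).

For $k=0$ and complex $|s|\le s_0$, we have $g(s)=g_0(s)e^\Delta$ with
\[
|\Delta|\le C\big(|s|^2|\Sigma_1-\E\Sigma_1|+b|s|^3\Sigma_1\big),\qquad\text{so that}\qquad \|\Delta\|_2\le Cb(1+|s|)^3 .
\]
We combine this with $\|g(s)\|_4\le e^{-s^2}$ for real $|s|\le s_0$, with $|g(s)|\le e^{C\Sigma_1}$ for $|s|=1$, and with $\E|g(s)|\le e^{-8L^2}$ on the rest of $I_0$. As above, this bounds the term $k=0$ by $Cb$. The same estimates of $g$ give the first claim of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
If $\eps$ is bounded below, then (\ref{main}) holds with $d=B$, since all its terms are bounded. So let $\eps$ be small. We look for $h=d/\sigma$ in $[\tau,C\eps]$.

Suppose that (R1) fails, and put $T_0=2^LR\asymp1/\tau$. By Lemma \ref{l1}, $\int_{-T_0}^{T_0}|f|\le C$. Then (\ref{praw}) and Lemma \ref{l3} give $F=\Phi_3+O(\tau)$, and (\ref{main}) holds with $h=\tau$.

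Now assume (R1) and (R2), and put $h=1/\omega$. By Theorem \ref{th4}(a), $h\in[\tau,24\eps]$. Note that $hb+h^2=O(\tau)$.

\emph{Step 1. Smoothing.} We claim that
\begin{equation}\label{con}
\frac1{J\omega}\int_{-J\omega}^{J\omega}|f(u)|\,du\le C\tau,\qquad \frac hJ\sum_{|k|<J}e^{-4N(k\omega)^2}\le C\tau .
\end{equation}
Let $u_0$ minimize $N$ on a closed interval of length $T$. On this interval $N(u-u_0)\le2N(u)$, so by (R2) the integral of $e^{-4N^2}$ over it is at most $2\tau T$. This proves the first bound. The second follows from (R2), because $e^{-4N(k\omega)^2}\le C\int_{k\omega}^{k\omega+1}e^{-N^2}$ and $(J-1)\omega+1\le T$.

Apply (\ref{praw}) with cut-off $J\omega$, and split the integral into the sets $k\omega+I_k$. By Theorem \ref{th4}(d), Lemma \ref{l3} applies to $k=0$ with $T_0=\omega/2$. Since $f(u)=\E[g(u)\ee(uY)]$, we get
\[
F(t)=\Phi_3(t)-\sum_{0<|k|\le J}\int_{I_k}\chi\Big(\frac{k\omega+s}{J\omega}\Big)\frac{\E\big[g(k\omega+s)\,\ee((k\omega+s)(Y-t))\big]}{2\pi\ii(k\omega+s)}\,ds+O(\tau).
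\]

\emph{Step 2. Summation over the peaks.} By Lemma \ref{l7}, replacing $g(k\omega+s)$ by $g(k\omega)g(s)$ costs $O(hb)$. By conditional independence, the expectation then becomes
\[
\E\big[g(s)\,\ee(s(Y-t))\,\ee(k\omega(W-t))\big].
\]
We may integrate over $I_0$ instead of $I_k$, because the factor $\chi$ vanishes on $I_0\setminus I_k$. For $s\in I_0$,
\[
\sum_{0<|k|\le J}\left|\frac{\chi((k\omega+s)/(J\omega))}{k\omega+s}-\frac{\chi(k/J)}{k\omega}\right|\le C|s|h^2\sum_{k=1}^J\Big(\frac1{k^2}+\frac1{kJ}\Big)\le C|s|h^2 .
\]
By Lemma \ref{l7}, we may therefore freeze this factor at $s=0$ at a cost $O(h^2)$. The sum over $k$, with its minus sign, now equals $h\psi^*$, where $\psi^*=\psi_J(\omega(t-W))$. Since $|\psi^*|\le1$, we may next replace $g$ by $g_0$, and $I_0$ by the real line, at a cost $O(hb)$. Thus
\begin{equation}\label{two}
F(t)=\Phi_3(t)+h\,\E\Big[\psi^*\int_{-\infty}^\infty g_0(s)\,\ee(s(Y-t))\,ds\Big]+O(\tau).
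\end{equation}

\emph{Step 3. Hermite expansion.} Define polynomials $Q_j$ by $e^{zy-vz^2/2}=\sum_jQ_j(y)z^j/j!$. With $z=2\pi\ii s$ we have $g_0(s)\ee(sY)=e^{-2\pi^2s^2}e^{zY-vz^2/2}$. Apply Taylor's formula in $s$ to the last factor. Since $v\le1/4$, the integral in (\ref{two}) equals
\[
\varphi(t)\sum_{j=0}^r\frac{H_j(t)}{j!}\,Q_j(Y)+O\big((|Y|+\sqrt v)^{r+1}\big),
\]
uniformly in $t$. By (\ref{Y}), the remainder contributes at most $Ch(\kappa^2\delta)^{r+1}\le Ch\delta^r\le C\tau$ to (\ref{two}).

Let $Z$ be a centred normal r.v.\ with variance $1-v$, and let $j+l<r$. Expanding $\psi^*$ and conditioning on $\F$, we find
\[
\big|\E[U^jY^l\psi^*]-\E Z^j\,\E[Y^l\psi^*]\big|\le C\sum_{|k|<J}\frac{\E\big[|\Gamma_k^{(j)}(0)|\,|Y|^l\big]}{1+|k|}\le Cb .
\]
Here the terms $k\ne0$ replace $U^j$ by $\E(U^j\mid\F)$, and the term $k=0$ replaces the latter by $\E Z^j$. The last inequality follows from H\"older's inequality, (\ref{Y}) and Lemma \ref{l7}. The generating functions show that $\E H_j(y+Z)=Q_j(y)$. Hence
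\[
\E[H_j(W)\psi^*]=\E[Q_j(Y)\psi^*]+O(b)\qquad(j<r).
\]
Finally, (\ref{n1}) and (\ref{con}) allow us to replace $\psi^*$ by $\psi(\omega(t-W))$ in the terms with weights $H_j(W)$, $j<r$, and $Q_r(Y)$, at a total cost $O(\tau)$. We have proved (\ref{main}) up to one extra term, which is at most $Ch\,|\E[Q_r(Y)\psi(\omega(t-W))]|$.

\emph{Step 4. The term of order $r$.} Put $J'=\lceil2^{\kappa-1}R/\omega\rceil\le C2^\kappa$. For $0<k<J'$ we have $N(k\omega)>\kappa-1$. This follows from the minimality of $\kappa$ in (\ref{kap}) if $k\omega\ge R$, and from Lemma \ref{l1}(ii) otherwise. Apply (\ref{n1}) and (\ref{n2}) with $J'$ in place of $J$, and use (\ref{Y}):
\[
h\big|\E[Q_r(Y)\psi(\omega(t-W))]\big|\le C(\kappa^2\delta)^r\Big(\frac h{J'}+h\kappa e^{-4(\kappa-1)^2}\Big)\le C\kappa^{2r}2^{-\kappa}\,\eps\delta^r\le C\tau .
\]
This proves (\ref{main}) under (R1) and (R2).

\emph{Step 5. Removal of (R2).} The mean of $e^{-N^2}$ over $[0,MR]$ is at least $8\tau\int_0^1e^{-u^2}du>\tau$. By continuity, (R2) holds whenever $\limsup_{u\to\infty}e^{-N(u)^2}<\tau$.

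In general, add to $W$ a number $n'$ of independent r.v.s uniform on $[-\alpha,\alpha]$, and renormalize the variance. Represent the new summands with $q_i=1/2$. Then $\liminf_{u\to\infty}N(u)^2\ge n'/48$. For $n'$ large and fixed, and $\alpha$ small, the new sum satisfies (A) with $2\eps$ in place of $\eps$, and it satisfies (R2). So it satisfies (\ref{main}) with some $h_\alpha\in[\tau,C\eps]$. Let $\alpha\to0$ along a sequence for which $h_\alpha\to h$. By dominated convergence, (\ref{main}) holds for $W$ at every $t$ with $\P(t-W\in h\Z)=0$. This excludes only countably many $t$, and right-continuity gives (\ref{main}) for all $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Take the difference of (\ref{main}), with $r=1$, at the two endpoints of $I$, and use
\[
\psi\Big(\frac{y+l-S_n}d\Big)-\psi\Big(\frac{y-S_n}d\Big)=\#\big((S_n+d\Z)\cap I\big)-\frac ld .
\]
The increment of $\Phi_3$ is $\varphi(y/\sigma)\,l/\sigma+O(\eps l/\sigma+l^2/\sigma^2)$. Freezing $\varphi$ at $y/\sigma$ in the periodic term costs $O(\eps l/\sigma)$. Since $\eps l/\sigma\le\eps^2+l^2/\sigma^2$, the claim follows.
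\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s5}

We construct a characteristic function with two peaks that call for slightly different periods.

Let $M$ tend to infinity through even integers. Define $\eps$ by $M=\eps^{1-\gamma_r}$, and put $\delta=M^{-1/r}=(\eps M)^\beta$. Let $n_1=2\lceil\eps^{-2}\rceil$ and $l=\lceil\delta/(\eps M)\rceil$. Let $W$ be the sum of $n_1$ symmetric r.v.s with values $\pm a_1/2$ and $M^2$ symmetric r.v.s with values $\pm a_2/2$, all independent, where
\[
a_2=(l+1/M)\,a_1,\qquad n_1a_1^2+M^2a_2^2=4 .
\]
Then $\E W^2=1$, $\Phi_3=\Phi$, $a_1\asymp\eps$ and $a_2\asymp\delta/M$. For $p<\infty$ we have $M^2(\delta/M)^p=\eps^{p-2}$, and for $p=\infty$ we have $\delta/M=\eps$. So (A) holds with $C\eps$ in place of $\eps$. Let $\Delta$ be the supremum in the theorem, for some $h\le C/M$ and some $h$-periodic $P_j$. It suffices to derive a contradiction from the assumption that $\Delta=o(\eps/M)$ along a sequence of values of $M$.

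Let $F$ be the distribution function of $W$, and let $f(u)=\E\,\ee(uW)$. Put
\[
\vartheta=Ma_2/4\asymp\delta,\qquad u_1=1/a_1-\vartheta\asymp1/\eps,\qquad u_2=M/a_1\asymp M/\eps .
\]
Then $f(u_2+s)=f(s)$, and
\[
f(u_1+s)=\cos^{n_1}\big(\pi a_1(s-\vartheta)\big)\,\cos^{M^2}\big(\pi/M+\pi a_2(s-\vartheta)\big).
\]
The squared arguments of these $n_1+M^2$ cosines add up to $\pi^2(4s^2+1-4\vartheta^2)$. Since $\log\cos y=-y^2/2+O(y^4)$, we obtain, for $j=1,2$,
\begin{equation}\label{peak}
f(u_j+s)=c_je^{-2\pi^2s^2}+O\big(M^{-2}(1+s^4)\big),\qquad c_1=e^{-\pi^2(1-4\vartheta^2)/2},\quad c_2=1 .
\end{equation}
This follows from Taylor's formula for $|s|\le\sqrt M$, and is trivial for $|s|>\sqrt M$.

Put $\Xi=(F-\Phi)/\varphi$. On each coset of $h\Z$, the function $\sum_{j<r}H_jP_j$ is a polynomial of degree less than $r$. Its differences of order $r$ vanish, so
\begin{equation}\label{dif}
\Big|\sum_{k=0}^r(-1)^k\binom rk\Xi(t+ky)\Big|\le C\Delta\qquad\text{for }|t|\le1,\ y\in h\Z\cap[0,1].
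\end{equation}
Fix a smooth function $\theta$ with support in $[-1,1]$ and integral $1$. For $0\le y\le r$ put $\theta_y(t)=\theta(t-y)/\varphi(t)$, so that $\int\theta_y\varphi=1$. Integration by parts gives, for $u\ge1$,
\[
\int\Xi(t+y)\theta(t)\ee(ut)\,dt=-\frac{\ee(-uy)}{2\pi\ii u}\,\E\big[\theta_y(W)\ee(uW)\big]+O(u^{-2}).
\]
By Fourier inversion of $\theta_y$ and (\ref{peak}), the expectation equals $c_j+O(M^{-2})$ at $u=u_j$, uniformly in $y$. Integrating the sum in (\ref{dif}) against $\theta(t)\ee(u_jt)$, we get
\[
|1-\ee(u_jy)|^r\le C\big(u_j\Delta+M^{-2}+1/u_j\big)\qquad\text{for }y\in h\Z\cap[0,1].
\]
The right side is $o(1/M)$ for $j=1$ and $o(1)$ for $j=2$. Hence $\di{ku_1h}=o(\delta)$ and $\di{ku_2h}=o(1)$, uniformly in $0\le k\le1/h$. As long as these distances stay below $1/4$, they are linear in $k$. Therefore $\di{u_1h}=o(\delta h)$ and $\di{u_2h}=o(h)$.

Now $u_2-Mu_1=M\vartheta$, and $M\vartheta h\le C\delta\to0$. Since $M\delta\ge1$, it follows that
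\[
M\vartheta h=\di{M\vartheta h}\le\di{u_2h}+M\di{u_1h}=o(M\delta h).
\]
This contradicts $\vartheta\asymp\delta$, and Theorem \ref{th2} is proved. \qed

\section{Proof of Theorem \ref{th3}}\label{s6}

By Jensen's inequality under $\P_\lambda$, the infimum in $\mathcal C_n(x)$ is attained at $\lambda$. Let $F$ be the distribution function of $\overline W$ under $\P_\lambda$. The usual change of measure gives
\begin{equation}\label{tilt}
\frac{\P(S_n>x\sigma)}{\mathcal C_n(x)}=\E_\lambda\big[e^{-z\overline W}\mathbf 1_{\{\overline W>0\}}\big]=\int_0^\infty ze^{-zs}\big(F(s)-F(0)\big)\,ds .
\end{equation}
Insert the expansion (\ref{main}) of $F$, and put $h=d/\overline\sigma$. The remainder contributes $O(\overline\eps^{\,\gamma_r})$. The Edgeworth term contributes $\Theta(z)+\Theta_3(z)\,\E_\lambda\overline W^3/6$.

The periodic part is $h\sum_{j<r}\varphi_j(s)P_j(s)$, where
\[
\varphi_j=\frac{\varphi H_j}{j!},\qquad P_j(s)=\E_\lambda\Big[H_j(\overline W)\,\psi\Big(\frac{s-\overline W}h\Big)\Big].
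\]
Since $\psi$ has mean zero over a period, $P_j$ has a primitive bounded by $Ch$. The function $ze^{-zs}(\varphi_j(s)-\varphi_j(0))$ vanishes at $0$ and at $\infty$. Its total variation is at most $C$, uniformly in $z$, because $\varphi_j$ is Lipschitz. Integrating by parts, we may therefore replace $\varphi_j(s)$ by $\varphi_j(0)$ in (\ref{tilt}) at a cost $O(h^2)$.

The function $s\mapsto\psi((s-\overline W)/h)$ has slope $-1/h$. On $(0,\infty)$ it has unit jumps at the points $(V+kd)/\overline\sigma$, $k\ge0$. As $zh=\lambda d$, this gives
\[
h\int_0^\infty ze^{-zs}\Big[\psi\Big(\frac{s-\overline W}h\Big)-\psi\Big(\frac{-\overline W}h\Big)\Big]ds=\frac1z\Big(\frac{\lambda d\,e^{-\lambda V}}{1-e^{-\lambda d}}-1\Big).
\]
Multiply by $\sum_{j<r}\varphi_j(0)H_j(\overline W)=K_r(\overline W)/\sqrt{2\pi}$ and take expectations. This proves (\ref{ld1}).

For (\ref{ld2}), note that $\sqrt{2\pi}\,z\,\Theta(z)=1+O(z^{-2})$, $\Theta_3(z)=O(z^{-2})$ and $|\E_\lambda\overline W^3|\le\overline\eps$. Moreover $\overline\eps/z\le z^{-2}+z\,\overline\eps^{\,\gamma_r}$, as one checks separately for $z\le1$ and $z>1$. \qed

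\begin{proof}[Proof of Corollary \ref{co2}]
Put $\Psi(\lambda)=\log\E e^{\lambda S_n}$. In case (i), for $0\le\lambda\le1/B$, the density $e^{\lambda\xi_i}/\E e^{\lambda\xi_i}$ is at most $e$. Hence, for finite $s\in[2,p]$,
\begin{equation}\label{last}
\sum_i\E_\lambda|\xi_i-\E_\lambda\xi_i|^s\le2^se\,B^{s-2}\sigma^2 .
\end{equation}
With $s=3$ this gives $|\Psi'''|\le8eB\sigma^2$. So $\sigma^2/2\le\Psi''\le3\sigma^2/2$ on $[0,1/(16eB)]$. Since $0.01<1/(32e)$, the equation $\Psi'(\lambda)=x\sigma$ has a solution in this interval, and $z\asymp x$. Under $\P_\lambda$, condition (A) holds with $\overline B=10B\le\overline\sigma$. This follows from (\ref{last}) with $s=p$ if $p<\infty$, and is immediate if $p=\infty$. In particular $\overline\eps\le15B/\sigma$.

In case (ii), $\Psi'$ increases continuously from $0$ to the essential supremum of $S_n$, which exceeds $x\sigma$. Hence $\lambda$ exists, and $|\xi_i-\E_\lambda\xi_i|\le2B$.
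\end{proof}

\end{document}
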